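\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Worst-Case Guarantees for Protecting Unknown Directed Networks by Tracing Infection Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the protection of a directed network whose edges are unknown. Recurring outbreaks follow the exact Markovian SIS model, and the cost of protecting a node is affine in the inverse of its infection rate. Degree and PageRank are known to be arbitrarily poor guides on directed networks. We show that the outbreaks themselves supply a centrality with a worst-case guarantee. When an outbreak outlasts a deadline, one random member of a surviving infection chain is named, and the budget is redistributed according to how often each node has been named. Suppose that outbreaks start at uniformly random nodes and that the deadline is long enough for the network. Then, on every weighted digraph, the true decay rate comes within $\sigma\rho^*$ of the rate that geometric programming certifies with the same budget and full knowledge, or exceeds it. Here $\rho^*$ is the optimal spectral radius. This takes $O(D\sigma^{-3/2})$ names in expectation, where $D$ is the normalized budget, whatever the size of the network. For small $\sigma$, $D\ge1$ and protection that can at least halve an infection rate, this order is optimal in the worst case among strategies that use only the names. With random seeds and a long deadline, completely vaccinating each named node also approximates the optimum of the exact model, with an additive loss in decay rate and a budget factor independent of the network.
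\end{abstract}

\section{Introduction}

How much must one know about a network in order to protect it from a virus? A planner who has every contact rate can optimize the placement of protection resources, but an administrator rarely has such data. More often there are logs, from which the route of a particular infection can be reconstructed.

The classical substitute for optimization is a centrality measure. Cohen et al.\ \cite{cohen} vaccinate random acquaintances of random nodes, and Chung et al.\ \cite{chung} distribute antidote using PageRank. In contrast, Preciado et al.\ \cite{gp} maximize the decay rate of the linearized susceptible-infected-susceptible (SIS) model on a known weighted digraph by geometric programming (GP). Zargham and Preciado \cite{zp} compared the two approaches. They constructed digraphs on which greedy allocation by degree or PageRank obtains none of the improvement that GP obtains. This raises the question of whether any simple centrality is safe on all digraphs, and of how much information it would need.

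Later work has reduced the planner's requirements in several ways. Enyioha et al.\ \cite{enyioha} and Mai et al.\ \cite{mai} distribute the optimization among nodes that know their own contact rates. Han et al.\ \cite{han} optimize against all networks consistent with observed time series, given the edge set. Elahi et al.\ \cite{elahi} learn the graph from an SIS trajectory and then vaccinate, and Sridhar and Ghosh \cite{sridhar} detect super-spreaders from the trajectory. Walsh et al.\ \cite{walsh} eliminate the mean-field epidemic with adaptive gains that need no network data but are not held to a budget. We know of no earlier strategy that approaches the GP rate on every unknown digraph, with the same budget, from a number of reports independent of the size of the network.

We give such a strategy for the exact stochastic model. Each outbreak that outlasts a deadline is traced, and one random node on the traced chain is named. The \emph{chain centrality} of a node is the number of times it has been named. We use the cost function of \cite{zp}. Let $\kappa$ be the factor by which complete vaccination lowers an infection rate, let the budget pay for $C$ complete vaccinations, and put $D=(\kappa-1)C$. For an accuracy $\sigma\in(0,1]$ we prove the following.
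\begin{enumerate}
\item Suppose the budget may be redistributed between outbreaks. For any deadline and any seeds, allocation by chain centrality suffers in expectation at most $64D\sigma^{-3/2}$ late outbreaks, plus $4/\sigma$ times the linearized bound for any fixed allocation with slightly inflated rates (Theorem~\ref{thm:online}).
\item With uniformly random seeds and a long enough deadline, this strategy reaches a true decay rate of at least $\epsilon^*-\sigma\rho^*$ after at most $128D\sigma^{-3/2}$ names in expectation. Here $\epsilon^*$ and $\rho^*$ are the optimal rate and spectral radius of the GP (Theorem~\ref{thm:rate}).
\item For $\kappa\ge2$, $D\ge1$ and small $\sigma$, every strategy that uses only the names needs $\Omega(D\sigma^{-3/2})$ of them on some instance with fast recovery (Theorem~\ref{thm:lower}).
\item With uniformly random seeds and a long enough deadline, irrevocably vaccinating each named node comes within $\sigma\bar\rho$ of the best \emph{true} decay rate of any $k$ vaccinations. It uses at most $4k\log\kappa/\sigma$ vaccinations in expectation. Here $\bar\rho$ is the spectral radius without protection (Theorem~\ref{thm:greedy}).
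\end{enumerate}
The required deadline does depend on the network, and outbreaks that end in time are not counted.

The choice of centrality has known roots. Restrepo et al.\ \cite{restrepo} measure the importance of a node by the product of its left and right Perron entries. In a multitype branching process this product is the distribution of types along an ancestral line \cite{hermisson,georgii}, and Nakashima and Kobayashi \cite{nakashima} use ancestral frequencies to learn a higher growth rate. Kojaku et al.\ \cite{kojaku} show that backward tracing favors strong spreaders. The exact SIS process is not a branching process, so we do not treat a chain as a gradient. Instead we show that a late chain indicates where a better allocation gives more protection than the current one. This permits a mistake bound in the style of the perceptron \cite{novikoff}.

\section{The Network Protection Problem}

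\subsection{Preliminaries}

A weighted digraph on a set $V$ of $N$ nodes is given by a nonnegative matrix $W$ with zero diagonal. The entry $W_{ij}$ is the weight of the edge along which $j$ can infect $i$. We assume that the digraph has a directed cycle, since otherwise protection does not affect the decay rate. Strong connectivity is not assumed.

We write $\rho(\cdot)$ for the spectral radius, $\one_A$ for the indicator vector of a set $A$, $\one$ for $\one_V$, and $y_+$ for $\max(y,0)$. A prime denotes transposition, and logarithms are natural. For a nonnegative matrix $F$ we have $\one'e^{tF}\one=e^{(\rho(F)+o(1))t}$ as $t\to\infty$.

\subsection{Virus spreading model}

An \emph{allocation} is a vector $\beta\in[\underline\beta,\bar\beta]^N$, where $0<\underline\beta<\bar\beta$. We put $B=\operatorname{diag}(\beta)$ and $\kappa=\bar\beta/\underline\beta$. An infected node recovers at rate $\delta$, and an infected node $j$ infects a susceptible node $i$ at rate $\beta_iW_{ij}$.

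We use the standard graphical construction of this Markov process \cite{liggett}. Recovery marks fall on each node at rate $\delta$, and arrows $j\to i$ occur at rate $\beta_iW_{ij}$, all as independent Poisson processes. Fix a time $t>0$ and a set $A$ of initially infected nodes, called seeds.

\begin{definition}
A \textbf{chain} of length $L\ge0$ consists of a seed $i_0$ and arrows $i_0\to i_1\to\dots\to i_L$ at times $0<t_1<\dots<t_L<t$, such that no $i_l$ has a recovery mark in $[t_l,t_{l+1}]$. Here $t_0=0$ and $t_{L+1}=t$. Nodes may repeat.
\end{definition}

Some node is infected at time $t$ exactly when a chain exists. The arrow times of a chain range over a simplex of volume $t^L/L!$, and given the arrows, the marks are avoided with probability $e^{-\delta t}$. Hence, for any positive vector $g$,
\begin{equation}\label{eq:count}
\E\sum_{\text{chains}}\ \prod_{l=1}^L g_{i_l}
=\one'e^{t(\operatorname{diag}(g)BW-\delta I)}\one_A .
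\end{equation}

Let $s_\beta(t)$ be the probability that a chain exists when $A=V$. It is nondecreasing in $\beta$. It satisfies $s_\beta(t+u)\le s_\beta(t)s_\beta(u)$, because survival requires a chain in each of two disjoint time intervals. Fekete's lemma therefore defines the \emph{true decay rate}
\[
\gamma(\beta)=-\lim_{t\to\infty}t^{-1}\log s_\beta(t)
\]
and gives $s_\beta(t)\ge e^{-\gamma(\beta)t}$ for all $t$. If the seed is one uniformly random node, a union bound over the seeds yields
\begin{equation}\label{eq:late}
\Pr(\text{a chain exists})\ge N^{-1}e^{-\gamma(\beta)t}.
\end{equation}
Taking $g=\one$ in \eqref{eq:count} gives the familiar linearized bound
\[
\gamma(\beta)\ge\epsilon(\beta):=\delta-\rho(BW).
\]

\begin{problem}[\cite{gp,zp}]\label{prob}
Given a budget $0<C<N$, maximize $\epsilon(\beta)$ over allocations satisfying
\[
\sum_{i}f(\beta_i)\le C,\qquad f(\beta_i)=\frac{\bar\beta/\beta_i-1}{\kappa-1}.
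\]
\end{problem}

We call such allocations \emph{feasible}. Let $\beta^*$ be optimal, and put $\epsilon^*=\epsilon(\beta^*)$, $\rho^*=\rho(B^*W)$ and $\bar\rho=\bar\beta\rho(W)$. We also describe an allocation by its \emph{protection levels} $a_i=\log(\bar\beta/\beta_i)$, so that $a^\circ$ corresponds to $\beta^\circ$, and so on. With $D=(\kappa-1)C$, the feasible levels form the set
\[
\mathcal A=\Big\{a\in[0,\log\kappa]^N:\ \sum_i(e^{a_i}-1)\le D\Big\}.
\]
Throughout, $\sigma\in(0,1]$ is an accuracy parameter.

\begin{definition}
A feasible allocation $\beta$ is \textbf{$\sigma$-efficient} if
\[
\gamma(\beta)\ge\epsilon^*-\sigma\rho^*=\delta-(1+\sigma)\rho^*.
\]
\end{definition}

This compares the true rate under $\beta$ with the rate that GP certifies. If the budget can stabilize the linearized model, then $\rho^*<\delta$ and the loss is less than $\sigma\delta$.

\subsection{Strategies based on chain centrality}

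The network faces a sequence of outbreaks. Each starts afresh from its own seeds, has its own independent arrows and marks, and is followed until a deadline $t$. The allocation changes only between outbreaks. By \emph{random seeds} we mean that each outbreak starts from one independent, uniformly random node.

\begin{definition}
An outbreak is \textbf{late} if some node is infected at time $t$. One chain of a late outbreak is selected by any fixed rule, for instance by starting at an infected node and repeatedly asking who infected whom. If its length $L$ is positive, an index $l$ is drawn uniformly from $\{1,\dots,L\}$ and the node $J=i_l$ is \textbf{named}. The \textbf{chain centrality} $x_i$ is the number of times node $i$ has been named so far.
\end{definition}

A strategy is \emph{name-based} if its allocation is always feasible and depends on the outbreaks only through the sequence of names. It may be randomized, and it is not told $W$. Our main strategy is of this kind.

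\begin{definition}\label{def:count}
Put $\eta=\sqrt\sigma/4$. For $x\ge0$ and $\Lambda>0$, take the unique root $a>-\eta$ of
\begin{equation}\label{eq:root}
x+\frac1{a+\eta}=\Lambda e^{a},
\end{equation}
and let $\phi(x,\Lambda)$ be the nearest point to it in $[0,\log\kappa]$. The \textbf{counting strategy} uses the levels $a_i=\phi(x_i,\Lambda)$, where $\Lambda$ is the least positive number for which they are feasible.
\end{definition}

The function $\phi$ is continuous, nondecreasing in $x$ and nonincreasing in $\Lambda$. It equals $\log\kappa$ for small $\Lambda$ and $0$ for large $\Lambda$. Thus the price $\Lambda$ exists, the budget is spent exactly, and $\Lambda$ never decreases as names accumulate. Without the smoothing term $1/(a+\eta)$, the rule would simply make $1/\beta_i$ proportional to $x_i$ within the allowed range.

\begin{definition}
For $S\subseteq V$, let $\beta^S$ equal $\underline\beta$ on $S$ and $\bar\beta$ elsewhere. The \textbf{greedy strategy} uses $\beta^S$, where $S$ is the set of nodes named so far.
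\end{definition}

The greedy strategy never withdraws protection. It is not held to the budget $C$, and we will bound what it spends.

\section{Analytical Results}

For a comparison allocation $\beta^\circ$ and a seed set $A$, define
\begin{equation}\label{eq:p}
p(\beta^\circ,A)=\one'\exp\big(t(e^{\sigma/2}B^\circ W-\delta I)\big)\one_A .
\end{equation}
This is the linearized bound on the probability of a late outbreak under the rates $e^{\sigma/2}\beta^\circ$.

\begin{lemma}\label{lem:sep}
Run one outbreak from $A$ under any allocation $\beta$. Let $Y=a^\circ_J-a_J$ if a node $J$ is named, and $Y=0$ otherwise. Then
\[
\E Y\ge\frac\sigma2\Pr(\mathrm{late})-p(\beta^\circ,A).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the sum over chains in \eqref{eq:count} with
\[
g_i=e^{\sigma/2}\beta_i^\circ/\beta_i=\exp\big(\sigma/2-(a_i^\circ-a_i)\big).
\]
Then $\E Z=p(\beta^\circ,A)$. Let $\bar Y$ be the mean of $Y$ over the choice of the index $l$. It suffices to prove
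\begin{equation}\label{eq:pointwise}
Z\ge\tfrac\sigma2\,1_{\mathrm{late}}-\bar Y .
\end{equation}
If the outbreak is not late, both sides vanish. If the selected chain has length zero, then $Z\ge1$ and $\bar Y=0$. If it has length $L\ge1$, it contributes $e^{Ly}$ to $Z$, where $y=\sigma/2-\bar Y$. Since $e^{Ly}\ge y$ for all real $y$, \eqref{eq:pointwise} follows.
\end{proof}

Lemma~\ref{lem:sep} says that if late outbreaks are much more frequent than $\beta^\circ$ would allow, then the named node is, on average, better protected by $\beta^\circ$ than by $\beta$. The network enters only through $p$. The next lemma shows that the counting strategy cannot remain in this position for long.

\begin{lemma}\label{lem:regret}
Let $J_1,\dots,J_n$ be any sequence of names, and let $a^r$ be the levels of the counting strategy after $r$ names. For every $a^\circ\in\mathcal A$,
\[
\sum_{r=1}^n\big(a^\circ_{J_r}-a^{r-1}_{J_r}\big)\le\frac{4D}\eta+4\eta^2n
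=\frac{16D}{\sqrt\sigma}+\frac{\sigma n}4 .
\]
\end{lemma}

\begin{proof}
Let $x^r$ and $\Lambda_r$ be the counts and the price after $r$ names. Put $R(a)=\sum_i\log(1+a_i/\eta)$. On $\mathcal A$ we have $\sum_ia_i\le D$, and so $0\le R\le D/\eta$.

By \eqref{eq:root}, $\phi(x,\Lambda)$ maximizes the concave function $xa+\log(1+a/\eta)-\Lambda(e^a-1)$ on $[0,\log\kappa]$. Since the budget is spent exactly, $a^r$ maximizes $(x^r)'a+R(a)$ over $\mathcal A$. Call the maximum $\Psi_r$. As in the be-the-leader argument \cite{kalai},
\[
\Psi_r=a^r_{J_r}+(x^{r-1})'a^r+R(a^r)\le a^r_{J_r}+\Psi_{r-1}.
\]
Also $\Psi_n\ge\sum_ra^\circ_{J_r}$ and $\Psi_0\le D/\eta$. With $\Delta_r=a^r_{J_r}-a^{r-1}_{J_r}$, we obtain
\begin{equation}\label{eq:btl}
\sum_r\big(a^\circ_{J_r}-a^{r-1}_{J_r}\big)\le\frac D\eta+\sum_r\Delta_r .
\end{equation}

It remains to bound the total movement. Where $a=\phi(x,\Lambda)$ lies strictly between $0$ and $\log\kappa$, differentiation of \eqref{eq:root} gives
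\begin{equation}\label{eq:deriv}
\partial_x\phi=\frac1{\Lambda e^a+(a+\eta)^{-2}},\qquad
\partial_\Lambda\phi=-e^a\,\partial_x\phi .
\end{equation}
In each variable, $\phi$ is constant on either side of this range. Since $\Lambda_r\ge\Lambda_{r-1}$,
\begin{equation}\label{eq:up}
a^r_{J_r}\le\phi(x^{r-1}_{J_r}+1,\Lambda_{r-1}).
\end{equation}
We divide the steps into three groups.

\emph{Steps with $\Lambda_r\le\eta^{-2}$.} These form an initial segment. Split each level as $a=\min(a,\eta)+(a-\eta)_+$. We have $\partial_x\phi\le4\eta^2$ wherever $\phi\le\eta$. By \eqref{eq:up}, the first part therefore contributes at most $4\eta^2$ to $\Delta_r$.

For the second part, put $\Phi_r=\sum_i(a_i^r-\eta)_+\in[0,D]$. Where $a=\phi>\eta$, the arithmetic-geometric mean inequality in \eqref{eq:deriv} gives
\[
|\partial_\Lambda\phi|\le\frac{(a+\eta)e^{a/2}}{2\sqrt\Lambda}
\le\frac{ae^{a/2}}{\sqrt\Lambda}\le\frac{e^a-1}{\sqrt\Lambda}.
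\]
As the price rises from $\Lambda_{r-1}$ to $\Lambda_r$, the levels of the nodes $i\ne J_r$ do not rise, so their sum of $e^{a_i}-1$ stays at most $D$. Their contribution to $\Phi$ thus falls by at most $\int_{\Lambda_{r-1}}^{\Lambda_r}D\Lambda^{-1/2}\,d\Lambda$. Consequently
\[
\Delta_r\le4\eta^2+\Phi_r-\Phi_{r-1}+2D\big(\sqrt{\Lambda_r}-\sqrt{\Lambda_{r-1}}\big).
\]
Over the initial segment, the terms other than $4\eta^2$ telescope to at most $D+2D/\eta$.

\emph{Steps with $\Lambda_{r-1}\le\eta^{-2}<\Lambda_r$.} There is at most one, and it has $\Delta_r\le a^r_{J_r}\le D$.

\emph{Steps with $\Lambda_{r-1}>\eta^{-2}$.} Here \eqref{eq:deriv} and \eqref{eq:up} give $\Delta_r\le1/\Lambda_{r-1}\le\eta^2$.

In total $\sum_r\Delta_r\le4\eta^2n+2D+2D/\eta$. Since $2D\le D/\eta$, the claim follows from \eqref{eq:btl}.
\end{proof}

\begin{theorem}\label{thm:online}
Run the counting strategy on any weighted digraph with any deadline. The seed sets $A_1,A_2,\dots$ may depend on the past. For every feasible $\beta^\circ$, the number $n_M$ of late outbreaks among the first $M$ satisfies
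\begin{equation}\label{eq:online}
\E\,n_M\le\frac{64D}{\sigma^{3/2}}+\frac4\sigma\,\E\sum_{r=1}^Mp(\beta^\circ,A_r).
\end{equation}
This also holds when $M$ is a bounded stopping time.
\end{theorem}

\begin{proof}
Let $Y_r$ be the variable of Lemma~\ref{lem:sep} for outbreak $r$. The event $r\le M$ is determined before that outbreak. Applying the lemma conditionally on the past and on $A_r$ gives
\[
\E\sum_{r\le M}Y_r\ge\frac\sigma2\E\,n_M-\E\sum_{r\le M}p(\beta^\circ,A_r).
\]
There are at most $n_M$ names, so Lemma~\ref{lem:regret} bounds $\sum_{r\le M}Y_r$ by $16D/\sqrt\sigma+\sigma n_M/4$. Rearranging proves \eqref{eq:online}.
\end{proof}

The first term of \eqref{eq:online} is paid only once, and it does not involve the size, degrees or weights of the network. To pass to decay rates, define
\[
\alpha(t)=\frac4\sigma\,\one'\exp\big(t(e^{\sigma/2}B^*W-(1+\sigma)\rho^*I)\big)\one .
\]
Since $e^{\sigma/2}\le1+2\sigma/3$ and $\rho^*>0$, this tends to zero exponentially as $t\to\infty$.

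\begin{theorem}\label{thm:rate}
Run the counting strategy with random seeds on any weighted digraph, with a deadline satisfying $\alpha(t)\le1/2$. It reaches a $\sigma$-efficient allocation almost surely. The expected number of late outbreaks, and hence of names, until this happens is at most
\[
128\,D\,\sigma^{-3/2}.
\]
Moreover, the expected fraction of the first $M$ outbreaks that meet an allocation which is not $\sigma$-efficient is at most $\alpha(t)+o(1)$ as $M\to\infty$.
\end{theorem}

\begin{proof}
Put $q=N^{-1}e^{-t(\delta-(1+\sigma)\rho^*)}$. By \eqref{eq:late}, an outbreak that meets an allocation which is not $\sigma$-efficient is late with conditional probability at least $q$. The mean of $(4/\sigma)p(\beta^*,A_r)$ over the random seed is exactly $\alpha(t)q$. So for every bounded stopping time $M$, Theorem~\ref{thm:online} gives
\begin{equation}\label{eq:stop}
\E\,n_M\le64D\sigma^{-3/2}+\alpha(t)\,q\,\E M .
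\end{equation}

Let $\tau$ be the number of outbreaks before the first $\sigma$-efficient allocation, and take $M=\min(\tau,M_0)$ for a constant $M_0$. Then $q\,\E M\le\E\,n_M$, so \eqref{eq:stop} gives
\[
q\,\E M\le\E\,n_M\le128D\sigma^{-3/2}.
\]
Letting $M_0\to\infty$ shows that $\tau$ is almost surely finite and proves the first bound.

Now let $M$ be constant, and let $M'$ of the first $M$ outbreaks meet an allocation which is not $\sigma$-efficient. Then $q\,\E M'\le\E\,n_M$. Dividing \eqref{eq:stop} by $qM$ proves the last claim.
\end{proof}

\begin{remark}\label{rem:deadline}
Suppose $v\ge\one$ satisfies $B^*Wv\le\rho^*v$. On a strongly connected digraph a multiple of the Perron vector does so. Then $\alpha(t)\le(4/\sigma)\|v\|_1e^{-\sigma\rho^*t/3}$, and Theorem~\ref{thm:rate} applies whenever
\[
t\ge\frac3{\sigma\rho^*}\log\frac{8\|v\|_1}\sigma .
\]
\end{remark}

\begin{remark}
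Other costs can be handled with a larger exponent. Suppose the feasible levels form any compact convex set containing $0$, as they do for posynomial costs that may vary between nodes. Start from $a=0$. When $J$ is named, add $\sigma/2$ to $a_J$ and project onto this set, as in \cite{zinkevich}. This lowers $\|a-a^\circ\|_2^2$ by at least $\sigma(a^\circ_J-a_J)-\sigma^2/4$, so the sum in Lemma~\ref{lem:regret} is at most $\|a^\circ\|_2^2/\sigma+\sigma n/4$. Theorems~\ref{thm:online} and~\ref{thm:rate} then hold with $64D\sigma^{-3/2}$ replaced by $4\|a^\circ\|_2^2\sigma^{-2}$ and $128D\sigma^{-3/2}$ by $8\|a^*\|_2^2\sigma^{-2}$.
\end{remark}

We next show that the order $D\sigma^{-3/2}$ in Theorem~\ref{thm:rate} cannot be improved. The construction uses fast recovery, where both the decay rate and the law of a chain can be computed.

\begin{lemma}\label{lem:fast}
Fix $W$ and $t$, and use random seeds. As $\delta\to\infty$, the following hold uniformly over allocations $\beta$.
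\begin{enumerate}
\item[(a)] $\gamma(\beta)\le\delta-\rho(BW)+o(1)$.
\item[(b)] Given that a node is named, the law of the selected sequence $(i_0,\dots,i_L)$ converges in total variation to the law on sequences with $L\ge1$ proportional to
\begin{equation}\label{eq:limit}
\frac{t^L}{L!}\prod_{l=1}^L\beta_{i_l}W_{i_li_{l-1}} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $K=\bar\beta\sum_{i,j}W_{ij}$ and $\rho=\rho(BW)\le K$, and suppose $\xi=2K/\delta<1$. Let $y\ge0$ be a left Perron vector of $BW$. Define a function of the infected set by
\[
h(\{j\})=y_j,\qquad h(\{i,j\})=(1-\xi)(y_i+y_j),
\]
and $h=0$ on all other sets. Let $\mathcal L$ be the generator of the process. On a singleton,
\begin{align*}
\mathcal Lh(\{j\})&=-\delta y_j+\sum_i\beta_iW_{ij}\big((1-\xi)y_i-\xi y_j\big)\\
&\ge(-\delta+\rho-2K\xi)\,y_j .
\end{align*}
On a pair,
\[
\mathcal Lh\ge\frac{\delta h}{1-\xi}-(2\delta+K)h\ge(-\delta+K)h .
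\]
On other sets $\mathcal Lh\ge0$. So $\mathcal Lh\ge-(\delta-\rho+4K^2/\delta)h$ everywhere. Started where $h>0$, the mean of $h$ therefore decays at rate at most $\delta-\rho+4K^2/\delta$. As $h$ is bounded and $h(\emptyset)=0$, the same is true of the survival probability.

(b) The expected number of chains with a given node sequence is $e^{-\delta t}/N$ times \eqref{eq:limit}. This measure dominates the unconditioned law of the selected sequence. The difference has total mass at most the expected number of pairs of distinct chains. The sum of \eqref{eq:limit} over sequences with $L\ge1$ is bounded below uniformly in $\beta$. It therefore suffices to show that the expected number of pairs is $o(e^{-\delta t})$. By monotonicity we may take $\beta=\bar\beta\one$.

Condition on the arrows in $[0,t]$, and let $P$ be their number. Two distinct arrow sequences from the seed occupy different nodes for some positive time $u$. Both avoid the recovery marks with probability $e^{-\delta(t+u)}$. There are at most $4^P$ such pairs, and $\E\,4^P<\infty$ because $P$ is Poisson. Dominated convergence completes the proof.
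\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\sigma_0>0$ with the following property. Let $\kappa\ge2$, $D\ge1$ and $\sigma\le\sigma_0$. There is a finite family of strongly connected digraphs on one node set such that, with random seeds, for every deadline $t$ and all sufficiently large $\delta$, the following holds. On some member of the family, any given name-based strategy needs at least $cD\sigma^{-3/2}$ names in expectation to reach a $\sigma$-efficient allocation.
\end{theorem}

\begin{proof}
Put $\zeta=12\sqrt\sigma$, $m=\lfloor D/(4\zeta)\rfloor$ and $N=2m$. We take $\sigma_0$ small enough that $\zeta\le1/8$. Then $N\ge4$, $2\zeta\le D/N\le4\zeta$ and $1/N\le4\zeta$. In particular $m$ is large when $\sigma_0$ is small. For $\omega\in\{-1,1\}^m$ let
\[
u_{2j-1}=1+\zeta\omega_j,\qquad u_{2j}=1-\zeta\omega_j,
\]
and define a complete digraph by $\bar\beta W_{ij}=u_i^2$ for $i\ne j$. Note that $\sum_iu_i=N$.

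\emph{An efficient allocation reveals most of $\omega$.} For feasible $\beta$ write $d_i=\bar\beta/\beta_i$, so that $\sum_id_i\le N+D$. Let $\rho=\rho(BW)$ and $z_i=\rho d_i+u_i^2$. The Perron vector with sum one satisfies $\rho v_i=(u_i^2/d_i)(1-v_i)$. Thus $\rho$ is the unique positive solution of $\sum_iu_i^2/z_i=1$.

Define probability vectors $\mu_i=u_i/N$ and $\nu_i=z_i/\sum_jz_j$, and put $\chi^2=\sum_i(\mu_i-\nu_i)^2/\nu_i$. Then
\[
1+\chi^2=\sum_i\frac{\mu_i^2}{\nu_i}=\frac{\sum_iz_i}{N^2}
\le\frac{\rho(N+D)+\sum_iu_i^2}{N^2}.
\]
It follows that
\begin{equation}\label{eq:chi}
\rho\ge(1+\chi^2)\rho_0,\qquad\rho_0=\frac{N^2-\sum_iu_i^2}{N+D}.
\end{equation}
The choice $d_i=u_i(N-u_i)/\rho_0$ has $\sum_id_i=N+D$ and spectral radius $\rho_0$. Its two values occur equally often, and the ratio of the larger to the smaller is at most $(1+\zeta)/(1-\zeta)$. Both therefore lie between $(1-\zeta)(1+D/N)\ge1$ and $(1+\zeta)(1+D/N)\le2$. This choice is feasible, so $\rho^*=\rho_0$.

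Let $\hat\omega_j(\beta)=1$ if $d_{2j-1}\ge d_{2j}$, and $-1$ otherwise. Suppose $\hat\omega_j\ne\omega_j$. Then
\[
\omega_j(\nu_{2j-1}-\nu_{2j})\le\frac{4\zeta}{N^2},\qquad
\omega_j(\mu_{2j-1}-\mu_{2j})=\frac{2\zeta}N,
\]
so this pair contributes at least $\zeta/N$ to $\|\mu-\nu\|_1$.

For large $\delta$, Lemma~\ref{lem:fast}(a) shows that every $\sigma$-efficient allocation has $\rho\le(1+2\sigma)\rho^*$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, $\|\mu-\nu\|_1^2\le\chi^2\le2\sigma$. Hence $\hat\omega(\beta)$ has at most $N\sqrt{2\sigma}/\zeta\le m/4$ errors.

\emph{A name reveals little of $\omega$.} Put $b_i=u_i^2/d_i$. For feasible $\beta$ we have $b_i\le2$ and
\[
\sum_ib_i\ge(1-\zeta)^2\frac{N^2}{N+D}\ge\frac N2.
\]
Under the law \eqref{eq:limit}, condition on $L$ and on all entries except $i_l$. If $l\ge1$, then $i_l$ has law proportional to $b$ on the nodes other than its one or two neighbors in the sequence. If $l=0$, it is uniform on the nodes other than $i_1$.

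Given $L$, each entry therefore equals any given node with probability $O(1/N)$. In particular a given node is a neighbor of position $l$ with probability $O(1/N)$. Averaging the conditional laws gives
\[
\Pr(J=i)=\big(1+O(1/N)\big)\frac{b_i}{\sum_jb_j}
=\big(1+O(\zeta)\big)\frac{\beta_i}{\sum_j\beta_j},
\]
with absolute constants. Relative entropy is at most $\chi^2$-divergence. So the law of $J$ has relative entropy at most $c_1\zeta^2$ with respect to the law proportional to $\beta$, where $c_1$ is absolute.

\emph{Counting the names.} We use a form of Fano's argument \cite{cover}. Let $\omega$ be uniform, and put $n=\lfloor m/(128c_1\zeta^2)\rfloor$. Let $\mathbb P$ be the joint law of $\omega$, the strategy's randomness and $n$ names drawn according to \eqref{eq:limit}. Let $\mathbb Q$ be the same law with each name drawn in proportion to the current $\beta$. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)\le m/128$.

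Let $\mathcal E$ be the event that $\hat\omega(\beta)$ has at most $m/4$ errors for one of the first $n+1$ allocations. Under $\mathbb Q$ these allocations are independent of $\omega$, so Hoeffding's inequality gives $\mathbb Q(\mathcal E)\le(n+1)e^{-m/8}$. Since $1/\zeta\le8m$, we have $n=O(m^3)$, and this bound is at most $e^{-m/16}$ for small $\sigma_0$. The data processing inequality gives
\[
\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}
\le\frac18+\frac{16\log2}m\le\frac14 .
\]
By Lemma~\ref{lem:fast}(b), for large $\delta$ the actual conditional law of each name is within $1/(4n)$ of its limit in total variation. So the actual probability of $\mathcal E$ is at most $1/2$. Outside $\mathcal E$, more than $n$ names are needed. For some $\omega$ the expected number is thus at least $n/2$, which is at least $cD\sigma^{-3/2}$.
\end{proof}

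The function $\alpha(t)$ does not depend on $\delta$, so Theorems~\ref{thm:rate} and~\ref{thm:lower} apply together to these instances. For the stated range of parameters, the worst-case number of names is therefore $\Theta(D\sigma^{-3/2})$.

So far the benchmark has been the rate certified by GP. The optimum of the exact model can be much better, and we now compare the greedy strategy with it. The counting formula in Lemma~\ref{lem:sep} is replaced by a coupling.

\begin{lemma}\label{lem:thin}
Fix $W$, $\delta$, $\sigma$ and an allocation $\beta^\circ$, and use random seeds. For all sufficiently large $t$, every allocation $\beta$ with $\gamma(\beta)<\gamma(\beta^\circ)-\sigma\bar\rho$ satisfies
\[
\E\big[(a^\circ_J-a_J)_+\ \big|\ \text{a node is named}\big]\ge\sigma/4 .
\]
\end{lemma}

\begin{proof}
Run an outbreak under $\beta$. If it is late, let $H=\sum_{l=1}^L(a^\circ_{i_l}-a_{i_l})_+$ for the selected chain. Now retain each arrow into $i$ independently with probability $e^{-(a_i^\circ-a_i)_+}$. The retained arrows describe an outbreak under $\min(\beta,\beta^\circ)\le\beta^\circ$, and the selected chain remains intact with probability $e^{-H}$. Hence $\E[e^{-H}1_{\mathrm{late}}]\le s_{\beta^\circ}(t)$. Markov's inequality and \eqref{eq:late} give
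\[
\Pr(H\le0.9\,\sigma\bar\rho t\mid\mathrm{late})
\le Ne^{(\gamma(\beta^\circ)-0.1\sigma\bar\rho)t}s_{\beta^\circ}(t).
\]
Next apply \eqref{eq:count} with every $g_i=e$. The seed alone survives with probability $e^{-\delta t}$, so $\Pr(\mathrm{late})\ge e^{-\delta t}$ and
\[
\Pr(L\ge3\bar\rho t\mid\mathrm{late})
\le e^{-3\bar\rho t}N^{-1}\one'\exp(et\bar\beta W)\one .
\]
Both bounds are independent of $\beta$ and tend to zero, the first by the definition of $\gamma(\beta^\circ)$ and the second because $e<3$. Outside these two events, a late outbreak has $L\ge1$ and $H/L\ge0.3\sigma$. Given the chain, the mean of $(a_J^\circ-a_J)_+$ is $H/L$. Since $0.3>1/4$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:greedy}
Fix any weighted digraph and any allocation $\beta^\circ$. With random seeds and a sufficiently long deadline, the greedy strategy reaches a set $S$ with
\begin{equation}\label{eq:adequate}
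\gamma(\beta^S)\ge\gamma(\beta^\circ)-\sigma\bar\rho
\end{equation}
after at most $4\|a^\circ\|_1/\sigma$ names, and hence vaccinations, in expectation. In particular, $4k\log\kappa/\sigma$ vaccinations suffice in expectation to come within $\sigma\bar\rho$ of the best true decay rate of any $k$ complete vaccinations.
\end{theorem}

\begin{proof}
We argue as in Pitt's randomized algorithm for vertex cover \cite{pitt}. The nonnegative quantity $\sum_{i\notin S}a_i^\circ$ starts at $\|a^\circ\|_1$. When $J$ is named, it falls by $(a_J^\circ-a_J)_+$, because the current levels are $\log\kappa$ on $S$ and $0$ elsewhere. While \eqref{eq:adequate} fails, Lemma~\ref{lem:thin} shows that this fall has conditional mean at least $\sigma/4$.

Let $\tau$ be the number of names until \eqref{eq:adequate} holds. Then $(\sigma/4)\E\min(\tau,n)\le\|a^\circ\|_1$ for every $n$, and we let $n\to\infty$. For the last claim, take $\beta^\circ=\beta^{S^*}$ for an optimal set $S^*$ of size $k$.
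\end{proof}

\begin{remark}
If vaccines can be withdrawn, the extra budget can be traded for names. Suppose $\sigma\le4\log\kappa$. Run the greedy strategy in rounds, emptying $S$ at the $(k+1)$st name of each round, so that $|S|\le k$ always. While \eqref{eq:adequate} fails for $\beta^\circ=\beta^{S^*}$, Lemma~\ref{lem:thin} puts the next name in $S^*\setminus S$ with probability at least $\sigma/(4\log\kappa)$. After $k$ such names, $S=S^*$. Thus \eqref{eq:adequate} is first reached within $(k+1)(4\log\kappa/\sigma)^k$ names in expectation, again independently of $N$.
\end{remark}

The loss in Theorem~\ref{thm:greedy} is measured against $\bar\rho$. All true decay rates lie in $[0,\delta]$, so the theorem is informative only when $\sigma\bar\rho<\delta$. If vaccinating every node stabilizes the linearized model, then $\bar\rho<\kappa\delta$, and the loss is less than $\sigma\kappa\delta$ on every such network.

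\section{Examples}

Consider first the office network of \cite{zp}. There are $m\ge C$ workers on a directed cycle and $n$ administrators, and all weights are one. Every worker can infect every administrator, and administrators infect nobody. For the sizes chosen in \cite{zp}, degree and PageRank spend the whole budget on administrators.

An administrator can appear only at the end of a chain. A chain of length $L\ge1$ therefore names one with probability at most $1/L$, however many administrators are infected. The spectral radius is the geometric mean of the workers' rates, so the optimum divides the budget equally among them and
\[
\rho^*=\frac{\bar\beta}{1+D/m}.
\]
Remark~\ref{rem:deadline} applies with $v_i=1$ for workers and $v_i=m+D$ for administrators. As $n$ grows, the sufficient deadline grows like $\log n$, and the bound on the number of names does not change. The values $m=6$, $n=C=3$, $\bar\beta=0.5$, $\underline\beta=0.01$ and $\delta=0.3$ used in \cite{zp} give $\rho^*=1/51$ and $\epsilon^*\approx0.28$. Spending the budget on administrators leaves $\epsilon=-0.2$.

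The second example separates the benchmarks of Theorems~\ref{thm:rate} and~\ref{thm:greedy}. Take $N/2$ disjoint pairs whose members infect each other at rate $3\delta/2$ when unprotected. Making $\epsilon(\beta)\ge0$ requires $e^{a_i}e^{a_j}\ge9/4$ in each pair, and hence $D\ge N/2$. In the exact model, the states of an unprotected pair with one and two infected nodes have generator
\[
\delta\begin{bmatrix}-5/2&3/2\\2&-2\end{bmatrix},
\]
with eigenvalues $-\delta/2$ and $-4\delta$. The true decay rate is thus $\delta/2$ with no protection at all, while GP needs a budget proportional to $N$ to certify any decay.

\section{Conclusion}

Degree and PageRank can fail completely on digraphs, but there is a simple centrality that does not. With random seeds and a long enough deadline, counting appearances on late infection chains approaches the decay rate certified by GP, with the same budget, on every weighted digraph. For the cost function of \cite{zp}, the bound on the number of names depends only on the normalized budget and the accuracy, and its order is optimal in the setting of Theorem~\ref{thm:lower}. The same names guide a greedy strategy that approximates the optimum of the exact model with a larger budget.

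These guarantees have limits. They assume that chains are traced correctly, and they count names rather than the steps needed to trace a chain. Many short outbreaks may pass between two names, and the constants have not been optimized. The lower bound does not cover strategies that use whole chains or the short outbreaks. We leave open whether the loss $\sigma\bar\rho$ in Theorem~\ref{thm:greedy} can be replaced by $\sigma\delta$ on all digraphs, with a budget factor that depends only on $\kappa$ and $\sigma$.

\end{document}
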